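# Order One Is Slow, Higher Orders Are Fast: Wasserstein Distributionally Robust Regression with Several Responses in the Sparse Gaussian Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how accurately Wasserstein *Distributionally Robust Optimization (DRO)* estimates a row-sparse coefficient matrix in *Multivariate Linear Regression (MLR)*, from $N$ Gaussian samples with $p$ predictors and $K$ responses. For one response and the absolute loss, the order of the Wasserstein metric is irrelevant. We show that for $K\ge2$ it changes the rate. At order one, with $K$ fixed and $p\approx N^{1/2}$, the $\ell_1$ loss has worst-case squared error at least of order $N^{-1/2}$ over bounded matrices with a single nonzero row. This holds for every absolute transport norm and even for an oracle radius. No even, coercive, convex Lipschitz loss gets below $N^{-2/3}$ at $p\approx N^{1/3}$. Both exponents are attained. At every order greater than one, the $\ell_1$ loss with the $\ell_\infty$ transport norm attains $s(K+\log(ep/s))/N$, the minimax rate for $s$ nonzero rows, provided that this quantity is small, the coefficients are bounded, and the covariances are well conditioned. A linear program of polynomial size attains the same rate.**

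## I. INTRODUCTION

We consider the prediction of $K$ responses from $p$ shared predictors, of which only a few are relevant. The data are $N$ samples from the MLR model

$$y_i=(B^*)'x_i+\xi_i,\qquad i=1,\dots,N,$$

where $B^*\in\mathbb R^{p\times K}$ has at most $s$ nonzero rows and prime denotes transpose. A Wasserstein DRO estimator solves

$$\min_B\ \sup_{\mathbb Q:\,W_q(\mathbb Q,\hat{\mathbb P}_N)\le\epsilon}\mathbb E^{\mathbb Q}\,\phi(y-B'x). \tag{1}$$

Here $\phi$ is a loss, $\hat{\mathbb P}_N$ is the empirical distribution, and $W_q$ is the order-$q$ Wasserstein metric induced by a *transport norm* on $\mathbb R^{p+K}$.

Chen and Paschalidis [1] proposed (1) with $q=1$ and $\phi=\|\cdot\|_1$. They sought a robust and interpretable estimator that benefits from treating the responses jointly, without a model of their dependence. They derived two regularized relaxations and out-of-sample bounds of order $N^{-1/2}$, and later treated other Lipschitz losses [2]. These results leave open whether the DRO estimator itself achieves that aim. The natural benchmark is the minimax squared error $s(K+\log(ep/s))/N$ [3], in which the cost of finding the relevant predictors is paid once rather than $K$ times.

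For one response, DRO does well. It reproduces $\ell_1$-penalized median regression [4] and the square-root Lasso [5], and the former is known to have a fast sparse rate [6]. For the squared loss, fast rates were proved at $q=\infty$ by Xie and Huo [7] and for $2\le q\le\infty$ by Stefansson, Vävinggren and Ribeiro [8]. Group penalties arise when the groups are built into the transport cost [9]. For several responses, Nietert and Kuhn [10] showed that order-2 DRO with the Euclidean cost can lose dimension-dependent factors in regret under distribution shift. They do not study sparse estimation.

In this paper we show that with several responses the rate depends on the order $q$. The table gives the worst-case squared error, up to logarithms, for standard Gaussian predictors and noise and fixed $K\ge2$. The worst case is over $p\le N$ and over matrices with one nonzero row of length at most one.

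| Formulation | Error | Theorems |
|---|---|---|
| $q=1$, $\ell_1$ loss, best absolute norm and radius | $N^{-1/2}$ | III.3, III.4 |
| $q=1$, best admissible loss (Definition 1), absolute norm and radius | $N^{-2/3}$ | III.3, III.4 |
| any fixed $q>1$, $\ell_1$ loss, $\ell_\infty$ norm | $N^{-1}$ | IV.4 |

Thus no transport norm allowed in [1] makes the exact order-1 estimator rate optimal, while raising the order does. Theorem IV.4 also allows $s$, $p$ and $K$ to grow, and allows unknown, well-conditioned correlations among the responses. To our knowledge, neither the order-1 barrier nor the minimax rate for multivariate Wasserstein DRO was known.

The mechanism is as follows. An order-1 adversary can move a tiny mass very far, so it attacks along a single direction $w$ of the response space. The resulting penalty controls $Bw$, and the other directions can overfit. A higher-order adversary must spread its budget over the sample, where the residual sign vectors $w$ vary. The average of $\|Bw\|_1$ over these signs behaves like the group Lasso penalty.

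The contrast between a maximal and an averaged gradient is known from small-radius expansions of DRO [11], [12]. We work with the exact objective at finite sample size. Our lower bound uses a competitor aligned with the noise, in the spirit of Bellec's noise barrier [13]. The slow-rate bounds of [14] for separable penalties rest on an ill-conditioned design, whereas ours hold for an isotropic one. Our upper bounds use the usual localization argument for convex Lipschitz losses, as in [15].

Section II gives exact forms of (1) and the linear program. Section III treats order one, Section IV treats higher orders, and Section V concludes.

**Notational conventions:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $e_a$ for a coordinate vector. Row $a$ of $B$, viewed as a column vector, is $B_a$. The matrix $B_S$ keeps the rows in $S$ and sets the others to zero. We put

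$$\|B\|_{2,1}=\sum_a|B_a|,\qquad \|B\|_{\rm col}=\Big(\sum_j\big(\textstyle\sum_a|B_{aj}|\big)^2\Big)^{1/2}\le\|B\|_{2,1}.$$

The second is the Euclidean column matrix norm of [1]. For $1\le s\le p$, the class $\mathcal B(s,R)$ consists of the matrices with at most $s$ nonzero rows and $\|B\|_{\rm col}\le R$. A norm is *absolute* if it is unchanged by sign changes of coordinates, as [1] assumes throughout. Its dual $\|\cdot\|_*$ is then absolute, and is monotone in the moduli of the coordinates. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$. Positive constants $c,C$ may change from line to line.

## II. FORMULATION

### A. Order One

**Definition 1.** *A loss $\phi:\mathbb R^K\to\mathbb R$ is admissible if it is convex, even and Lipschitz, and $\phi(z)\to\infty$ as $|z|\to\infty$. Let $\mathcal W$ be the closure of the domain of its convex conjugate. The loss is polyhedral if $\mathcal W$ is a polytope.*

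The set $\mathcal W$ is compact, convex and symmetric, and has $0$ in its interior. Every norm is admissible. The $\ell_1$ loss and the coordinatewise Huber loss are polyhedral, since $\mathcal W$ is a cube. A convex loss that is not Lipschitz makes (1) infinite when $q=1$ and $\epsilon>0$.

For a convex function on the whole space, the order-1 worst-case expectation equals the sample mean plus $\epsilon$ times the Lipschitz constant [16, Theorem 6.3]; see also [17]. The objective of (1) is therefore

$$L_N(B)+\epsilon\,\Omega(B),\qquad L_N(B)=\frac1N\sum_i\phi(y_i-B'x_i),\qquad \Omega(B)=\max_{w\in\mathcal W}\|(-Bw,w)\|_*. \tag{2}$$

*Remark 2.1:* Theorem II.3 of [1] identifies $\Omega$ with the dual column matrix norm of $(-B',I_K)$, but its proof gives only an upper bound. Take the $\ell_1$ loss, the $\ell_\infty$ transport norm, and $B$ with rows $(1,1)$ and $(1,-1)$. The two values are $4$ and $6$. The relaxations of [1] remain valid. Section III concerns the exact problem (2).

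### B. Higher Orders and a Linear Program

Now take the $\ell_1$ loss, the $\ell_\infty$ transport norm, and $q\in(1,\infty]$. Define $r\in[1,\infty)$ by $1/q+1/r=1$.

**Definition 2.** *A strategy is a joint law of sign vectors $w^1,\dots,w^p\in\{\pm1\}^K$ that have a common mean $\bar w$. The set of all strategies is $\Pi_{\rm lp}$. Those with $w^1=\dots=w^p$ almost surely form $\Pi_{\rm ex}$.*

Both sets are polytopes. Both are closed under negation, and under *overwriting*, which sets coordinate $j$ of all the $w^a$ to one fixed sign.

For $\pi=(\pi_1,\dots,\pi_N)$, let $\mathbb E_\pi$ average over a uniform index $i$ and a draw from $\pi_i$. Put $g_B=K+\sum_a|B_a'w^a|$. For $\Pi\in\{\Pi_{\rm ex},\Pi_{\rm lp}\}$ define the convex function

$$F(B)=\max_{\pi\in\Pi^N}\Big\{\frac1N\sum_i\bar w_i'(y_i-B'x_i)+\epsilon\,(\mathbb E_\pi g_B^r)^{1/r}\Big\}. \tag{3}$$

**Lemma II.1.** *For $\Pi=\Pi_{\rm ex}$, $F$ is the objective of (1). For $\Pi=\Pi_{\rm lp}$ and $q=\infty$,*

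$$F(B)=\epsilon K+\min\Big\{\frac1N\sum_{i,a}\max_{\pm}\|z_{ia}\pm\epsilon B_a\|_1\ :\ z_{ia}\in\mathbb R^K,\ \ \sum_az_{ia}=y_i-B'x_i\ \ \forall i\Big\}. \tag{4}$$

*Proof.* A feasible $\mathbb Q$ is the law of $(x_i,y_i)+u$, where $i$ is uniform and $\|u\|_\infty$ has $L^q$ norm at most $\epsilon$. Let $w$ be a sign vector of the displaced residual. The loss equals

$$w'(y_i-B'x_i)+(-Bw,w)'u\le w'(y_i-B'x_i)+g_B\|u\|_\infty .$$

Hölder's inequality bounds its mean by (3). Conversely, let $\pi\in\Pi_{\rm ex}^N$. The variable $t=\big(g_B/(\mathbb E_\pi g_B^r)^{1/r}\big)^{r-1}$ has $L^q$ norm one. The displacement $u=\epsilon t\operatorname{sign}(-Bw,w)$ is thus feasible, and its expected loss is at least the value of $\pi$.

For $\Pi_{\rm lp}$ and $r=1$, (3) separates over $i$ into linear programs in $\bar w_i$ and the marginal laws of the $w^a$. Attach multipliers $z_{ia}$ to the constraints $\mathbb E_{\pi_i}w^a=\bar w_i$. Maximizing over the free variable $\bar w_i$ gives the constraint in (4). The remaining terms are $\max_w\{w'z_{ia}+\epsilon|B_a'w|\}=\max_\pm\|z_{ia}\pm\epsilon B_a\|_1$. ∎

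*Remark 2.2:* Minimizing (4) over $B$ is a linear program with $O(NpK)$ variables and constraints. It is a Lagrangian decomposition, related to robust counterparts of sums of maxima [18]. Its objective bounds the exact order-$\infty$ objective from above. Putting the whole residual into $z_{i1}$ shows that it is at most $L_N(B)+\epsilon(K+\sum_{a,j}|B_{aj}|)$. This last expression is what both relaxations of [1] become under the $\ell_\infty$ norm.

## III. PREDICTIVE PERFORMANCE AT ORDER ONE

**Assumption A.** *The vectors $x_i\sim\mathcal N(0,\Sigma_x)$ and $\xi_i\sim\mathcal N(0,\Sigma_i)$ are all independent. The eigenvalues of all these covariances lie in $[1/\kappa,\kappa]$.*

In this section $\kappa=1$, so $\|\hat B-B^*\|_F^2$ is the excess out-of-sample mean squared error.

We use Maurer's vector contraction inequality [19]. If $|f_i(\theta)-f_i(\tilde\theta)|\le|v_i(\theta)-v_i(\tilde\theta)|$ for vector-valued maps $v_i$, then

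$$\mathbb E\sup_\theta\sum_i\varsigma_if_i(\theta)\le\sqrt2\,\mathbb E\sup_\theta\sum_{i,j}\varsigma_{ij}v_{ij}(\theta), \tag{5}$$

where the $\varsigma$'s are independent uniform signs.

The first lemma finds, for each transport norm, a sparse matrix near which $\Omega$ does not charge for a whole family of dense perturbations.

**Lemma III.1.** *Let $K\ge2$, let $\phi$ be admissible, and let the transport norm be absolute. Let $0<\gamma\le R_0$. Put $H=\theta R_0$ if $\phi$ is polyhedral, where $\theta>0$ depends only on $\mathcal W$, and $H=\sqrt{R_0\gamma}$ otherwise. There are an index $a$ and orthonormal $b,v\in\mathbb R^K$ such that, with $B^*=(R_0+\gamma)e_ab'$,*

$$\Omega\big((R_0-\gamma)e_ab'+\eta v'\big)\le\Omega(B)\qquad\text{whenever }\ \|\eta\|_1\le H\ \text{ and }\ \|B-B^*\|_F\le\gamma .$$

*Proof.* Let $\mathcal E$ be the vertex set of $\mathcal W$ in the polyhedral case, and $\mathcal E=\mathcal W$ otherwise. Then $\Omega(B)=\max_{w\in\mathcal E}\|(Bw,w)\|_*$.

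Let $(a,w_0)$ maximize $\|(R_0|w|e_k,w)\|_*$ over indices $k$ and $w\in\mathcal E$, and call the maximum $M$. Then $w_0\neq0$. Take $b=w_0/|w_0|$ and any unit vector $v\perp b$.

If $\|B-B^*\|_F\le\gamma$, then $(Bw_0)_a\ge R_0|w_0|$. Monotonicity gives $\Omega(B)\ge M$.

By convexity, $\|(u,w)\|_*\le M$ whenever $w\in\mathcal E$ and $\|u\|_1\le R_0|w|$. Writing $B^\circ=(R_0-\gamma)e_ab'+\eta v'$, it therefore suffices to prove the second inequality in

$$\|B^\circ w\|_1\le(R_0-\gamma)|b'w|+H|v'w|\le R_0|w|,\qquad w\in\mathcal E.$$

If $H^2=R_0\gamma$, it follows from Cauchy–Schwarz, since $(R_0-\gamma)^2+R_0\gamma\le R_0^2$.

In the polyhedral case it is clear for $w=\pm w_0$. Two vertices that are neither equal nor opposite are not parallel. Hence the cosine of their angle is at most $1-\theta$ in modulus, for some $\theta=\theta(\mathcal W)>0$. Every other vertex thus has $|b'w|\le(1-\theta)|w|$, and the inequality follows. ∎

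Next we expand the empirical loss. The gradients $\nabla\phi(\xi_i)$ exist almost surely. Put

$$d_i(z)=\phi(\xi_i-z)-\phi(\xi_i)+\nabla\phi(\xi_i)'z\ge0,\qquad Z=\frac1N\sum_ix_i\nabla\phi(\xi_i)'.$$

Then

$$L_N(B^*+\Delta)-L_N(B^*)=-\langle Z,\Delta\rangle+D_N(\Delta),\qquad D_N(\Delta)=\frac1N\sum_id_i(\Delta'x_i)\ge0. \tag{6}$$

**Lemma III.2.** *For each $\iota>0$ there is $C_\iota$, depending only on $\iota$, $\phi$ and $K$, such that for every set $J$ of $m\le N$ rows and every $\rho>0$,*

$$\mathbb E\sup\{D_N(\Delta):\Delta=\Delta_J,\ \|\Delta\|_F\le\rho\}\le C_\iota\rho^2+\iota\rho\sqrt{m/N}.$$

*Proof.* Let $L$ be the Euclidean Lipschitz constant of $\phi$. Let $P_t$ be the projection onto the ball of radius $t$, and let $\omega_i(t)\le2L$ be the Lipschitz constant of $d_i$ on that ball. The subdifferential of a convex function is continuous at points of differentiability. Dominated convergence thus gives $\mathbb E\omega_1(t)^2\to0$ as $t\to0$. Moreover,

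$$d_i(z)\le d_i(P_tz)+2L(|z|-t)_+\le d_i(P_tz)+\frac{L|z|^2}{2t}.$$

An $N\times m$ standard Gaussian matrix has expected squared operator norm at most $CN$. So the last term contributes at most $CL\rho^2/t$.

The Hessian of $z\mapsto\mathbb E\phi(\xi_i+z)$ is $\mathbb E[\nabla\phi(\xi_i+z)\xi_i']$, whose norm is at most $L$. Hence $\mathbb Ed_i(P_t\Delta'x_i)\le L\rho^2/2$. Symmetrization and (5), with $v_i(\Delta)=\omega_i(t)\Delta'x_i$, bound the expected supremum of the centered average of these terms by

$$2\sqrt2\,\rho\,\big(mK\,\mathbb E\omega_1(t)^2/N\big)^{1/2}.$$

Choose $t$ small enough. ∎

**Theorem III.3.** *Let $K\ge2$, let $\phi$ be admissible, let $\delta\in(0,1)$, and let Assumption A hold with $\kappa=1$. There are $c>0$ and $N_0$, depending only on $\phi,K,\delta$, with the following property. For $N\ge N_0$, $p\ge1$ and $R\ge1$, set*

$$m=\lfloor\min\{p,N,m_*\}\rfloor,\qquad m_*=\begin{cases}R\sqrt N&\text{if $\phi$ is polyhedral,}\\ (R^2N)^{1/3}&\text{otherwise.}\end{cases}$$

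*For every absolute transport norm there is $B^*\in\mathcal B(1,R)$ such that, with probability at least $1-\delta$, simultaneously for all $\epsilon\ge0$ and all minimizers $\hat B$ of (2),*

$$\|\hat B-B^*\|_F^2\ge c\,\frac{m^2}{pN},\qquad \|\hat B-B^*\|_{2,1}^2\ge c\,\frac mN\min\Big\{1,\frac m{\log(2p)}\Big\}.$$

*Proof.* We first fix the constants. Given the noise, the rows of $Z$ are independent centered Gaussian vectors with covariance $N^{-2}\sum_i\nabla\phi(\xi_i)\nabla\phi(\xi_i)'$. The gradients are bounded. Their second moment matrix is positive definite, because otherwise $\phi$ would be constant along some direction.

Hence there are $0<c_1\le C_1$ and $N_0$ such that the following holds for any fixed index $a$, unit vector $v$ and set $J$ of $m$ rows. With probability at least $1-\delta/2$,

$$|(Zv)_J|\ge c_1\sqrt{\tfrac mN},\qquad |Z_a|\le\tfrac{C_1}{\sqrt N},\qquad \|Z\|_F\le C_1\sqrt{\tfrac pN},\qquad \max_k|Z_k|\le C_1\sqrt{\tfrac{\log(2p)}N}. \tag{7}$$

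Put $\beta=c_1/(8C_1)$, $\rho=\alpha\sqrt{m/N}$, $\gamma=\beta\rho$ and $R_0=R/2$. Apply Lemma III.2 and Markov's inequality, choosing first $\iota$ and then the constant $\alpha$ small. With probability at least $1-\delta/2$,

$$D_N(\Delta)\le\tfrac14c_1\rho\sqrt{m/N}\qquad\text{for all }\Delta=\Delta_J\text{ with }\|\Delta\|_F\le3\rho. \tag{8}$$

We also require $\alpha\le\beta/2$, and $\alpha\le\theta/2$ in the polyhedral case. Then $\gamma\le R_0$, and $\rho\sqrt m\le H$. In the polyhedral case the latter holds because $\alpha m/\sqrt N\le\alpha R$. In the other case it is equivalent to $\alpha m^{3/2}\le\beta R\sqrt N/2$, which holds because $m\le m_*$.

Take $a,b,v,B^*$ from Lemma III.1 and any set $J\ni a$ of size $m$. All these choices are deterministic. On the event where (7) and (8) hold, define

$$\eta=\rho\,\frac{(Zv)_J}{|(Zv)_J|},\qquad B^\circ=B^*-2\gamma e_ab'+\eta v'.$$

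Then $\|\eta\|_1\le H$, $\|B^\circ-B^*\|_F\le3\rho$, and $\langle Z,B^\circ-B^*\rangle\ge\frac34c_1\rho\sqrt{m/N}$. By (6) and (8),

$$L_N(B^\circ)\le L_N(B^*)-\frac{c_1\alpha m}{2N}.$$

Let $\hat B=B^*+\Delta$ minimize (2) for some $\epsilon\ge0$. If $\|\Delta\|_F>\gamma=\alpha\beta\sqrt{m/N}$, both claims hold, since $m\le p$ and $\|\Delta\|_{2,1}\ge\|\Delta\|_F$.

Otherwise Lemma III.1 gives $\Omega(B^\circ)\le\Omega(\hat B)$. Optimality then forces $L_N(\hat B)\le L_N(B^\circ)$, and (6) yields $\langle Z,\Delta\rangle\ge c_1\alpha m/(2N)$. The last two bounds in (7) give the two claims. ∎

*Remark 3.1:* For $p\le\min\{N,m_*\}$ the lower bound is $cp/N$, the order of the error of unregularized regression. In this range order-1 DRO gains at most a constant factor from sparsity. For $R=1$, the choice $p=\lfloor m_*\rfloor$ gives the exponents $1/2$ and $2/3$. If $R$ is unrestricted and $p=\lfloor N/2\rfloor$, the worst-case error does not tend to zero. The second bound keeps the exponents $1/2$ and $2/3$ for all $m_*\le p\le e^{m_*}$, so the barrier persists in the $\|\cdot\|_{2,1}$ error when $p\gg N$.

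Neither exponent can be improved in the Frobenius bound.

**Theorem III.4.** *Let Assumption A hold with $\kappa=1$, let $B^*\in\mathcal B(s,R)$, and put $\lambda=\sqrt{\log(2p)/N}$. There are constants depending only on $K,s,R,\delta$ such that, if $\lambda\le c$, each of the following holds with probability at least $1-\delta$ for all minimizers of (2).*

1. *For the $\ell_1$ loss, the $\ell_\infty$ transport norm and $\epsilon=C'\lambda$, we have $\|\hat B-B^*\|_F^2\le C\lambda$.*
2. *For the Euclidean loss, the transport norm $\max\{\|x\|_\infty,|y|\}$ and $\epsilon=\lambda^{2/3}$, we have $\|\hat B-B^*\|_F^2\le C\lambda^{4/3}$.*

*Proof.* For both losses, $z\mapsto\mathbb E\phi(\xi_i+z)$ is smooth, even and convex, with a positive definite Hessian at $0$. It therefore exceeds its minimum by at least $c\min\{|z|^2,1\}$. The Paley–Zygmund inequality gives $\mathbb E\min\{|\Delta'x_i|^2,1\}\ge c\min\{\|\Delta\|_F^2,1\}$.

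Fix $T>0$. By symmetrization, (5) and Markov's inequality, with probability at least $1-\delta$,

$$L_N(B^*+\Delta)-L_N(B^*)\ge c\min\{\|\Delta\|_F^2,1\}-C\lambda T\qquad\text{for all }\|\Delta\|_{2,1}\le T. \tag{9}$$

If the objective exceeds its value at $B^*$ on the boundary of this ball, convexity places every minimizer inside it.

In case 1, $\Omega(B)=K+\max_{w\in\{\pm1\}^K}\|Bw\|_1$, so $\Omega(B^*+\Delta)-\Omega(B^*)\ge\|\Delta\|_{2,1}/K-C$. If $C'$ and $T$ are large constants, the increment of the objective is positive on the boundary. Inside, (9) gives $\min\{\|\hat B-B^*\|_F^2,1\}\le C\lambda$, which is the claim for small $\lambda$.

In case 2, $\Omega=1+\nu$ with $\nu(B)=\max_{\|u\|_\infty\le1}|B'u|$. This norm satisfies $\|B\|_{2,1}/K\le\nu(B)\le\|B\|_{\rm col}$. Let $S$ be the row support of $B^*$. Changing the sign of $u$ on $S^c$ and using the parallelogram law gives $\nu(B)^2\ge\nu(B_S)^2+\nu(B_{S^c})^2$. For $\|\Delta\|_{2,1}\le1$ we obtain

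$$\nu(B^*+\Delta)\ge\sqrt{\nu(B^*)^2+\nu(\Delta_{S^c})^2}-\sqrt s\,\|\Delta\|_F\ge\nu(B^*)+c\|\Delta\|_{2,1}^2-C\|\Delta\|_F.$$

Take $T=A\lambda^{1/3}$, which is at most one for small $\lambda$. The increment of the objective is at least

$$c\|\Delta\|_F^2-C\epsilon\|\Delta\|_F+c\epsilon\|\Delta\|_{2,1}^2-CA\lambda^{4/3}.$$

On the boundary this is at least $(cA^2-CA-C)\lambda^{4/3}$, which is positive for a large constant $A$. At a minimizer the increment is nonpositive, so $\|\Delta\|_F^2\le C\lambda^{4/3}$. ∎

## IV. PREDICTIVE PERFORMANCE AT HIGHER ORDERS

We analyze (3) for both choices of $\Pi$ at once. Let Assumption A hold with any $\kappa\ge1$, and let $B^*\in\mathcal B(s,R)$ have row support $S$. Fix $q\in(1,\infty]$ and $\delta\in(0,1)$. In this section constants depend only on $\kappa$ and $\delta$ when $q=\infty$, and also on $q$ and $R$ when $q<\infty$. They never depend on $N,p,K$ or $s$.

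Define

$$\epsilon_0=\sqrt{\frac{K+\log(ep/s)}N},\qquad \Lambda=(1+R)^{r-1},\qquad \tau_j=\epsilon\Lambda\sum_a|B^*_{aj}|.$$

Then $|\tau|\le\epsilon\Lambda R$, and $g_*:=g_{B^*}$ takes values in $I=[K,K+\sqrt KR]$. We work on the set

$$\mathcal D=\{\Delta:\|\Delta\|_{2,1}\le T,\ \|\Delta\|_F\le T/\sqrt s\},$$

under the conditions

$$\epsilon_0\le\epsilon\le T\le\sqrt s,\qquad \epsilon(1+R+T)\le c_*, \tag{10}$$

where $c_*$ is a sufficiently small constant. In particular, $|\tau|$ and $K/N$ are small.

To separate the two roles of $B$ in (3), put

$$\Phi(\pi;\Delta,B)=\frac1N\sum_i\bar w_i'(\xi_i-\Delta'x_i)+\epsilon(\mathbb E_\pi g_B^r)^{1/r},\qquad G(\Delta)=\max_\pi\Phi(\pi;\Delta,B^*).$$

Thus $F(B^*+\Delta)=\max_\pi\Phi(\pi;\Delta,B^*+\Delta)$ and $F(B^*)=G(0)$. We will show that $G$ supplies curvature and that the rest of $F$ supplies a group penalty.

The Euclidean Lipschitz constant of the $\ell_1$ loss is $\sqrt K$. The next lemma, a standard estimate, lets us avoid that factor.

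**Lemma IV.1.** *For measurable $f_j:\mathbb R\to[-1,1]$ and $d\in\mathbb R^K$, the variable $\sum_jd_j\big(f_j(\xi_{ij})-\mathbb Ef_j(\xi_{ij})\big)$ has $\psi_2$ norm at most $C|d|$.*

*Proof.* Write $\xi_i=\kappa^{-1/2}\zeta+M\tilde\zeta$, with independent standard Gaussian vectors $\zeta,\tilde\zeta$ and $\|M\|_{\rm op}\le\sqrt\kappa$. Given $\tilde\zeta$, the summands are independent, so Hoeffding's inequality applies around the conditional mean. Each smoothed function $z\mapsto\mathbb Ef_j(\kappa^{-1/2}\zeta_j+z)$ is $\sqrt\kappa$-Lipschitz. The conditional mean is therefore $\kappa|d|$-Lipschitz in $\tilde\zeta$, and Gaussian concentration applies to it. ∎

We also use Talagrand's comparison inequality [20, Section 8.6]. If a centered process $U$ and a centered Gaussian process $V$ satisfy $\|U_\theta-U_{\tilde\theta}\|_{\psi_2}\le\|V_\theta-V_{\tilde\theta}\|_{L^2}$, then $\mathbb E\sup_\theta|U_\theta-U_{\theta_0}|\le C\,\mathbb E\sup_\theta V_\theta$.

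**Lemma IV.2.** *Under (10), with probability at least $1-\delta/2$,*

$$G(\Delta/2)-G(0)\ge c\|\Delta\|_F^2-C\epsilon_0T\qquad\text{for all }\Delta\in\mathcal D.$$

*Proof. Step 1: reduction to independent terms.* For $g,\mu\in I$ let $\chi_\mu(g)=\mu/q+g^r/(r\mu^{r-1})$. Young's inequality gives $(\mathbb E_\pi g_*^r)^{1/r}=\min_{\mu\in I}\mathbb E_\pi\chi_\mu(g_*)$. On $I\times I$,

$$|\partial_g\chi|\le\Lambda,\qquad |\partial_\mu\chi|=\tfrac1q\,|1-(g/\mu)^r|\le(r-1)\Lambda R/\sqrt K.$$

Write $\mu=K+\sqrt KRu$ with $u\in[0,1]$, and set

$$h_u(z)=\max_{\pi_1\in\Pi}\{\bar w'z+\epsilon\,\mathbb E_{\pi_1}\chi_\mu(g_*)\},\qquad z\in\mathbb R^K.$$

This function is convex and even, and $|h_u-h_{\tilde u}|\le C\epsilon|u-\tilde u|$. For $q=\infty$ it does not depend on $u$.

The payoff is linear in $\pi$ and convex in $\mu$, so the minimax theorem gives $G(\Delta)=\min_u\frac1N\sum_ih_u(\xi_i-\Delta'x_i)$. Hence

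$$G(\Delta/2)-G(0)\ge\min_uQ(\Delta,u),\qquad Q(\Delta,u)=\frac1N\sum_i\big[h_u(\xi_i-\Delta'x_i/2)-h_u(\xi_i)\big]. \tag{11}$$

*Step 2: the gradient of $h_u$ is close to the sign.* Suppose a strategy disagrees with $\operatorname{sign}z_j$ in coordinate $j$ with probability $f$. This probability is the same for all $w^a$, since their means agree. Overwriting that coordinate gains $2f|z_j|$ and loses at most $2f\tau_j$. Therefore, wherever $\nabla h_u(z)$ exists, its $j$-th entry equals $\operatorname{sign}z_j$ if $|z_j|>\tau_j$.

For fixed $z,d\in\mathbb R^K$ it follows that, almost surely,

$$\big|d'\nabla h_u(\xi_i+z)-d'\operatorname{sign}(\xi_i+z)\big|\le Y:=2\sum_j|d_j|\,\mathbf 1\{|\xi_{ij}+z_j|\le\tau_j\}.$$

We have $\mathbb EY\le2\sqrt\kappa\,|\tau||d|$, and then $\|Y\|_{\psi_2}\le C|d|$ by Lemma IV.1. Interpolation between $L^1$ and $L^4$ gives $\|Y\|_{L^2}\le C|\tau|^{1/3}|d|$.

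Applying Lemma IV.1 also to the sign term shows that $d'\nabla h_u(\xi_i+z)$, once centered, has $\psi_2$ norm at most $C|d|$. Integrating along a segment, we get

$$\big\|h_u(\xi_i+z)-h_u(\xi_i+\tilde z)-\mathbb E[h_u(\xi_i+z)-h_u(\xi_i+\tilde z)]\big\|_{\psi_2}\le C|z-\tilde z|. \tag{12}$$

*Step 3: curvature.* Let $\bar h(z)=\mathbb Eh_u(\xi_i+z)$. Gaussian integration by parts gives

$$d'\nabla^2\bar h(z)\,d=\mathbb E\big[d'\nabla h_u(\xi_i+z)\cdot d'\Sigma_i^{-1}\xi_i\big].$$

With the sign in place of $\nabla h_u$, the right side equals $2\sum_jd_j^2\varphi_{ij}(z_j)$, where $\varphi_{ij}$ is the density of $\xi_{ij}$. This is at least $c|d|^2$ for $|z|\le1$. By Step 2, the replacement changes the value by at most $C|\tau|^{1/3}|d|^2$, which is absorbed when $c_*$ is small. Since $\bar h$ is even and convex,

$$\bar h(z)-\bar h(0)\ge c\min\{|z|^2,1\}. \tag{13}$$

*Step 4: uniformity over $\mathcal D$.* Let $\Gamma_0$ be a $p\times K$ standard Gaussian matrix. Separating its $s$ longest rows from the others gives

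$$\omega:=\mathbb E\sup_{\Delta\in\mathcal D}\langle\Gamma_0,\Delta\rangle\le\frac{2T}{\sqrt s}\,\mathbb E\max_{|J|=s}\|(\Gamma_0)_J\|_F\le CT\epsilon_0\sqrt N.$$

The last step uses Gaussian concentration and $\binom ps\le(ep/s)^s$.

Let $X$ be the $N\times p$ design matrix, and let $U=Q-\mathbb E[Q\mid X]$. Then $U(0,u)=0$. Given $X$, the bound (12), the Lipschitz bound in $u$, and independence over $i$ show that the increments of $U$ have $\psi_2$ norm at most

$$C\|X(\Delta-\tilde\Delta)\|_F/N+C\epsilon|u-\tilde u|/\sqrt N .$$

Let $\Gamma$ be an independent $N\times K$ standard Gaussian matrix. Talagrand's inequality gives

$$\mathbb E\sup_{\mathcal D\times[0,1]}|U|\le\frac CN\,\mathbb E\sup_{\Delta\in\mathcal D}\langle\Gamma,X\Delta\rangle+\frac{C\epsilon}{\sqrt N}.$$

Given $\Gamma$, the process $\langle\Gamma,X\Delta\rangle$ is Gaussian and linear in $\Delta$, with variance at most $\kappa\|\Gamma\|_{\rm op}^2\|\Delta\|_F^2$. By the Sudakov–Fernique inequality and $K\le N$, its expected supremum is at most $2\sqrt{\kappa N}\,\omega$. Since $\epsilon\le T$, we obtain $\mathbb E\sup|U|\le C\epsilon_0T$.

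By (13), for every $u$,

$$\mathbb E[Q(\Delta,u)\mid X]\ge\frac cN\sum_i\min\{|\Delta'x_i|^2,1\}.$$

On $\mathcal D$ we have $\|\Delta\|_F\le1$, so the right side has mean at least $c\|\Delta\|_F^2$ by Paley–Zygmund. The map $z\mapsto\min\{|z|^2,1\}$ is 2-Lipschitz. The centered increments of the right side thus have $\psi_2$ norm at most $C\|\Delta-\tilde\Delta\|_F/\sqrt N$. By Talagrand's inequality, its expected uniform deviation is at most $C\omega/\sqrt N\le C\epsilon_0T$. Markov's inequality and (11) complete the proof. ∎

We now extract the group penalty. The difficulty is that the adversary's signs depend on $\Delta$. We use the strategy that is optimal at the midpoint $\Delta/2$. Its suboptimality at $0$ pays for the places where its signs differ from those of the noise.

**Lemma IV.3.** *Under (10), with probability at least $1-\delta/2$, all $\Delta\in\mathcal D$ satisfy*

$$F(B^*+\Delta)-F(B^*)\ge2\big[G(\Delta/2)-G(0)\big]+c\epsilon\|\Delta\|_{2,1}-C\epsilon\sqrt s\,\|\Delta\|_F.$$

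*Proof. Step 1: a deterministic inequality.* Let $\pi$ attain $G(\Delta/2)$. Put $\sigma_i=\operatorname{sign}\xi_i$, and let $f_{ij}$ be the probability under $\pi_i$ that $w^a_j\ne\sigma_{ij}$. It does not depend on $a$. Since $\Phi$ is affine in $\Delta$,

$$\Phi(\pi;\Delta,B^*)-G(0)=2\big[G(\Delta/2)-G(0)\big]+\big[G(0)-\Phi(\pi;0,B^*)\big]. \tag{14}$$

Let $t=\big(g_*/(\mathbb E_\pi g_*^r)^{1/r}\big)^{r-1}$, which lies in $[1/\Lambda,\Lambda]$. For any $g\ge0$ on the same probability space, Hölder's inequality gives

$$(\mathbb E_\pi g^r)^{1/r}-(\mathbb E_\pi g_*^r)^{1/r}\ge\mathbb E_\pi[t(g-g_*)]. \tag{15}$$

First, overwrite coordinate $j$ of $\pi_i$ by $\sigma_{ij}$ whenever $|\xi_{ij}|>\tau_j$. The new strategies have value at most $G(0)$ at $\Delta=0$. Applying (15) to the overwritten version of $g_*$ gives

$$G(0)-\Phi(\pi;0,B^*)\ge\frac2N\sum_{i,j}f_{ij}\,(|\xi_{ij}|-\tau_j)_+. \tag{16}$$

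Second, apply (15) to $g=g_{B^*+\Delta}$, for which

$$g-g_*\ge\sum_{a\notin S}|\Delta_a'w^a|-\sum_{a\in S}|\Delta_a'w^a|.$$

Define $n(d)=\frac1N\sum_i|d'\sigma_i|$ and $\vartheta_j=\epsilon\Lambda\sum_a|\Delta_{aj}|$. Replacing each $w^a$ by $\sigma_i$, and subtracting the error of doing so, gives

$$\Phi(\pi;\Delta,B^*+\Delta)-\Phi(\pi;\Delta,B^*)\ge\frac\epsilon\Lambda\sum_{a\notin S}n(\Delta_a)-\epsilon\Lambda\sum_{a\in S}n(\Delta_a)-\frac2N\sum_{i,j}f_{ij}\vartheta_j. \tag{17}$$

Combine (14), (16) and (17). A pair $(i,j)$ with $|\xi_{ij}|>\tau_j+\vartheta_j$ makes a nonnegative net contribution. With $E_j(z)=\frac1N\#\{i:|\xi_{ij}|\le z\}$, we obtain

$$\begin{aligned}F(B^*+\Delta)-F(B^*)\ge{}&2\big[G(\Delta/2)-G(0)\big]+\frac\epsilon\Lambda\sum_{a\notin S}n(\Delta_a)\\&-\epsilon\Lambda\sum_{a\in S}n(\Delta_a)-2\sum_j\vartheta_jE_j(\tau_j+\vartheta_j).\end{aligned} \tag{18}$$

*Step 2: $n$ is equivalent to the Euclidean norm.* Condition on $\tilde\zeta$ as in Lemma IV.1. The coordinates of $\sigma_i$ are then independent, and each conditional variance has mean at least $c$. Thus $\mathbb E(d'\sigma_i)^2\ge c|d|^2$. Lemma IV.1 bounds the fourth moment by $C|d|^4$, so $c|d|\le\mathbb En(d)\le C|d|$.

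Symmetrization and scalar contraction give $\mathbb E\sup_{|d|\le1}|n(d)-\mathbb En(d)|\le4\sqrt{K/N}$. For small $c_*$, with probability at least $1-\delta/4$,

$$c_2|d|\le n(d)\le C_2|d|\qquad\text{for all }d,$$

where $c_2$ and $C_2$ depend only on $\kappa$.

*Step 3: the last term of (18).* Let $\varrho_j=\sup_z|E_j(z)-\mathbb EE_j(z)|$. Symmetrization and Doob's maximal inequality give $\mathbb E\varrho_j^2\le16/N$. Hence $|\varrho|\le C\sqrt{K/N}$ with probability at least $1-\delta/4$.

We also have $\mathbb EE_j(z)\le\sqrt\kappa\,z$ and $|\vartheta|\le\epsilon\Lambda\|\Delta\|_{2,1}$. By Cauchy–Schwarz,

$$2\sum_j\vartheta_jE_j(\tau_j+\vartheta_j)\le2\epsilon\Lambda\|\Delta\|_{2,1}\Big(\sqrt\kappa\,\epsilon\Lambda(R+T)+C\sqrt{K/N}\Big)\le\frac{c_2\epsilon}{2\Lambda}\|\Delta\|_{2,1}$$

when $c_*$ is small. Insert these bounds in (18), and use $\|\Delta_S\|_{2,1}\le\sqrt s\|\Delta\|_F$. ∎

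**Theorem IV.4.** *Let $q\in(1,\infty]$ and $\delta\in(0,1)$. Let Assumption A hold, and let $B^*\in\mathcal B(s,R)$. There are $c,C>0$, depending only on $\kappa,\delta$ if $q=\infty$ and only on $\kappa,\delta,q,R$ otherwise, such that the following holds. Suppose that*

$$C\sqrt{\frac{K+\log(ep/s)}N}\le\epsilon\le\frac c{\sqrt{s+R^2}}.$$

*Then, with probability at least $1-\delta$, every solution $\hat B$ of (1) with the $\ell_1$ loss and the $\ell_\infty$ transport norm satisfies*

$$\|\hat B-B^*\|_F^2\le Cs\epsilon^2,\qquad\|\hat B-B^*\|_{2,1}\le Cs\epsilon .$$

*At the smallest permitted radius, the squared error is $O\big(s(K+\log(ep/s))/N\big)$. The same conclusions hold for the linear program (4), with constants depending only on $\kappa,\delta$.*

*Proof.* Let $T=As\epsilon$, with a constant $A\ge1$ chosen below. Once $A$ is fixed, (10) holds if $c$ is small enough. By Lemmas IV.2 and IV.3, with probability at least $1-\delta$, all $\Delta\in\mathcal D$ satisfy

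$$F(B^*+\Delta)-F(B^*)\ge c_0\|\Delta\|_F^2-C_0\epsilon\sqrt s\,\|\Delta\|_F+c_0\epsilon\|\Delta\|_{2,1}-C_0\epsilon_0T,$$

where $c_0$ and $C_0$ do not depend on $A$. Take $C\ge2C_0/c_0$, so that $C_0\epsilon_0T\le c_0\epsilon T/2$. A boundary point of $\mathcal D$ falls into one of two cases.

- If $\|\Delta\|_{2,1}=T$, the right side is at least $\big(c_0A/2-C_0^2/(4c_0)\big)s\epsilon^2$.
- If $\|\Delta\|_F=T/\sqrt s$, it is at least $(c_0A^2-C_0A-c_0A/2)\,s\epsilon^2$.

Both are positive for a large constant $A$. Since $F$ is convex, all its minimizers lie in $B^*+\mathcal D$. Lemma II.1 identifies them with the two estimators in the statement. ∎

*Remark 4.1:* No estimator has a worst-case squared error of smaller order than $s\epsilon_0^2$ over matrices with $s$ nonzero rows, by the standard packing argument [3]. The packing can be taken with Frobenius norms at most $\sqrt s\,\epsilon_0$, so it lies in $\mathcal B(s,R)$ when $R\ge s\epsilon_0$. In that range Theorem IV.4 is optimal up to constants. Regressing each response separately costs $Ks\log(ep/s)/N$ over the row-sparse class, which is larger by a factor of order $\min\{K,\log(ep/s)\}$. A radius proportional to $\sqrt{(K+\log(ep))/N}$ needs no knowledge of $s$, and uses the covariances only through $\kappa$. Since $\Sigma_i$ may vary with $i$, Assumption A covers the Gaussian response outliers simulated in [1].

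*Remark 4.2:* The gap between the orders can be almost a factor of $N$. Fix $K\ge2$ and $\kappa=1$, and take $s=1$, $R=c\sqrt{N/\log N}$ and $p=\lfloor R\sqrt N\rfloor$. With the $\ell_1$ loss, order one has worst-case squared error at least of order $1/\sqrt{\log N}$, for every absolute norm and every radius. Order infinity and the linear program (4) have squared error $O(\log N/N)$.

## V. CONCLUSIONS

In the sparse Gaussian model with at least two responses, the order of the Wasserstein metric changes the rate of the DRO estimator. At order one, no absolute transport norm, radius or admissible loss is rate optimal, and the sharp worst-case exponents over $p\le N$ are $1/2$ for the $\ell_1$ loss and $2/3$ for the best loss. At every higher order, under the conditions of Theorem IV.4, the $\ell_1$ loss and the $\ell_\infty$ norm pool information across responses at the minimax rate, although neither encodes any group structure. A linear program does the same.

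Three questions remain open: the exact order-1 rate at each $p>m_*$, the case of transport norms that are not absolute, and higher-order guarantees when the noise covariance is nearly singular or $R$ exceeds $1/\epsilon$.
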